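# How Large Are the References in Bilevel MPC? Hidden Zeros, an Odd-Number Limitation, and a Minimal Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel model predictive control (MPC), an upper layer steers a linear tracking MPC through a sequence of steady-state references. Under a generic nonsingularity condition, such references can reproduce any admissible plan. We ask how large they must be.

Consider a controllable plant with independent inputs and time-invariant, detectable stage weights that satisfy this condition. The worst-case peak reference needed to reproduce a whole plan of unit size over horizon $N$ has exact order $\sum_{j<N}\|\Psi^j\|$, for an explicit matrix $\Psi$. This growth is exponential even for a triple integrator with diagonal weights. For a sampled plant with continuous-time state matrix $A_c$, fixed weights that keep the references bounded at every sufficiently small sampling period exist if and only if $\det(-A_c)\ge0$ and $A_c$ is not a positive multiple of the identity.

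If $\Psi$ has no eigenvalue on the unit circle, a terminal price with one parameter per unstable eigenvalue gives an exact reduction with bounded references. No linear cost term with fewer parameters does so.

## I. Introduction

### A. Background

Layered controllers often keep an existing tracking MPC and let a supervisor act on it only through references. Moriyasu, Amo Alonso and Pavone [1] showed that this restriction need not cost any performance. If a certain block matrix is nonsingular, every admissible plan solves the lower-level problem for some sequence of steady-state references. The bilevel problem then has an exact reduction without complementarity conditions. They also proved that nonsingularity holds for almost all weights.

These results leave the size of the references unrestricted. A reference must nevertheless be computed, transmitted and accepted by the lower layer, so the equivalence is useful only if that size is moderate. Related work concerns other properties of references. Arnström [2] compresses a reference trajectory into one setpoint. Rodrigues [3] studies which references can be identified from logged inputs in storage networks, and finds a geometrically growing chain of reference changes that the logs cannot detect. We know of no work on the amplitude that the bilevel architecture requires.

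The mechanism we find is related to classical facts. Unstable zeros make convolution matrices ill-conditioned [4], [5], fast sampling can create such zeros [6], and stable inversion handles them by reversing time on the unstable modes [7]. Here the relevant zeros belong to an output formed from the lower-level weights and the steady states. This output cannot be chosen freely, and the restriction produces a parity obstruction resembling that of delayed feedback control [8].

### B. Aims and Contributions

Under the assumptions of Section II, we determine when a whole plan can be reproduced by references that are bounded uniformly in the horizon.

- **Growth law.** Theorem 1 gives the exact order of the required amplitude. The terminal weight does not affect it. When the growth is exponential and the lower-level constraints admit all small plans, the unreduced bilevel problem suffers from it as well (Corollary 1).
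- **Limits of weight design.** At a fixed sampling period, suitable weights always exist (Proposition 2). Theorem 2 classifies the continuous-time plants for which one choice of weights works at all small periods.
- **Minimal repair.** For almost all weights, a terminal price restores bounded references and preserves exactness and convexity (Theorem 3). Theorem 4 gives the best growth rate achievable with any $r$ additional linear cost parameters. With input constraints only and a further detectability condition, the unmodified controller reproduces all but a fixed number of final inputs with bounded references (Theorem 5).

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|w\|_\infty=\max_k|w_k|$ for a sequence, and $[a;b]$ for a stacked vector. The relation $f\lesssim g$ means $f\le cg$ with $c$ independent of the horizon and the plan. We write $f\asymp g$ when both directions hold. Throughout, $N\ge2$.

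## II. Bilevel MPC Formulation

### A. Plant and Steady States

The plant is $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$.

**Assumption 1.** $(A,B)$ is controllable and $B$ has full column rank.

Put $S=[I-A,\,-B]$, and let the $m$ columns of $Z=[Z_x;Z_u]$ be a basis of $\ker S$. The steady states are the vectors $Z\theta$. Since $B$ is injective, so is $Z_x$.

### B. Control Problem

An initial state $x_0$ and inputs $U=[u_0;\dots;u_{N-1}]$ generate a *plan* $w$, with $w_k=[x_{k+1};u_k]$. We use the standard weights of [1, Example 1]: $W_k=\operatorname{blkdiag}(Q_k,R)$, where $Q_k=Q$ for $k\le N-2$ and $Q_{N-1}=P$. Given references $\Theta=[\theta_0;\dots;\theta_{N-1}]$ and affine constraints $G_l$, the lower level solves

$$\mathbf P_L:\quad\min_U\ F_l:=\tfrac12\sum_{k=0}^{N-1}\|w_k-Z\theta_k\|_{W_k}^2\quad\text{s.t. }G_l(U;x_0)\le0 .$$

Following [1], we consider three problems. Each minimizes an upper-level cost $F_u(U;x_0)$ subject to $G_u(U;x_0)\le0$.

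- The bilevel problem $\mathbf P_1$ requires that $U$ solve $\mathbf P_L$.
- Its reduction $\mathbf P_2$ requires $G_l\le0$ and $\nabla_UF_l=0$.
- The centralized problem $\mathbf P_3$ requires only $G_l\le0$.

**Assumption 2.** $Q,P\succeq0$, $R\succ0$, the pair $(Q,A)$ is detectable, and every $\Gamma_k:=B^\top Q_kZ_x+RZ_u$ is nonsingular.

The $\Gamma_k$ are the diagonal blocks of the block triangular matrix in [1, Assumption 2], so the last condition is exactly that assumption. Each plan then has a unique reference $\Theta^\star(w)$ with $\nabla_UF_l=0$, and the three problems have the same optimal value [1]. We study

$$\gamma_N:=\sup\{\|\Theta^\star(w)\|_\infty:\ w\text{ is a plan},\ \|w\|_\infty\le1\}.$$

## III. Growth of the References

### A. The Hidden Zero Dynamics

Define

$$K_k=\Gamma_k^{-\top}Z_x^\top Q_kA,\qquad \Psi_k=A-BK_k,\qquad L_k=[\Psi_k;-K_k],\qquad J=[B;I].$$

We drop the index for $k\le N-2$ and write $\Psi_P=\Psi_{N-1}$. In terms of the new input $v_k=u_k+K_kx_k$, every plan satisfies

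$$x_{k+1}=\Psi_kx_k+Bv_k,\qquad w_k=L_kx_k+Jv_k,\qquad Z^\top W_kw_k=\Gamma_k^\top v_k.\tag{1}$$

Thus $\Psi$ describes the motions that are orthogonal, in the stage weight, to all steady states. It does not depend on $P$ or on the basis $Z$. Let $\rho$ be its spectral radius. Put $\langle d,w\rangle=\sum_kd_k^\top W_kw_k$ and $\mathcal E(w)=\langle w,w\rangle$.

**Lemma 1.** Under Assumptions 1 and 2, the following hold.

1. If $d$ is a plan from the origin, with inputs $D$ and new inputs $v^d_k$, then
$$D^\top\nabla_UF_l=\langle d,w\rangle-\sum_k(v_k^d)^\top\Gamma_k\theta_k.\tag{2}$$
2. Put $g_k=W_kw_k+[0;\mu_k]$. The cost $F_l+\lambda^\top x_N+\sum_k\mu_k^\top u_k$ is stationary at $w$ if and only if
$$\Gamma_k\theta_k=J^\top g_k+B^\top p_{k+1}\quad(0\le k<N),\tag{3}$$
where $p_N=\lambda$ and $p_k=\Psi_k^\top p_{k+1}+L_k^\top g_k$.
3. $\ker\Psi_P=\ker\Psi$.
4. For plans from the origin, $\mathcal E(w)\asymp\sum_k|w_k|^2$.

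*Proof.* 1) Differentiate $F_l$ along $d$ and use the last identity in (1).

2) By (1) and the recursion for $p_k$,
$$d_k^\top g_k=p_k^\top x^d_k-p_{k+1}^\top x^d_{k+1}+(v_k^d)^\top(J^\top g_k+B^\top p_{k+1}).$$
After summation, the derivative of the cost along $d$ is $\sum_k(v_k^d)^\top(J^\top g_k+B^\top p_{k+1}-\Gamma_k\theta_k)$. The $v_k^d$ are arbitrary.

3) The input $u=-K_kx$ is the unique solution of $Z_x^\top Q_k(Ax+Bu)+Z_u^\top Ru=0$. Hence $\Psi_kx=0$ if and only if some $u$ satisfies $Ax+Bu=0$ and $Z_u^\top Ru=0$. This condition does not involve $Q_k$.

4) Choose $H$ such that $A-HQ$ is Schur. The recursion $x_{k+1}=(A-HQ)x_k+HQx_k+Bu_k$ with $x_0=0$ gives
$$\sum_{k=1}^N|x_k|^2\lesssim\sum_{k=1}^{N-1}|Qx_k|^2+\sum_{k=0}^{N-1}|u_k|^2\lesssim\mathcal E(w).$$
Since $R\succ0$, this yields $\sum_k|w_k|^2\lesssim\mathcal E(w)$. The reverse bound is immediate. ∎

### B. The Growth Law

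The recursion (3) suggests that unstable modes of $\Psi$ enlarge the references. The next theorem shows that no cancellation can prevent this.

**Theorem 1 (Exact order).** Under Assumptions 1 and 2, let $s$ be the largest size of a Jordan block of $\Psi$ with an eigenvalue of modulus $\rho$. Then

$$\gamma_N\asymp\sum_{j=0}^{N-1}\|\Psi^j\|\asymp\begin{cases}1,&\rho<1,\\ N^s,&\rho=1,\\ N^{s-1}\rho^N,&\rho>1.\end{cases}$$

*Proof.* With $\lambda=0$ and $\mu=0$, we have $p_k=\sum_{j=k}^{N-1}(\Psi^\top)^{j-k}L_j^\top W_jw_j$. Together with (3), this gives the upper bound.

For the lower bound, let $d$ be the *impulse plan* defined by $x_0=0$, $v_0=e$ with $|e|=1$, and $v_k=0$ for $k\ge1$. Its states are $x_k=\Psi^{k-1}Be$ for $1\le k\le N-1$. Taking $w=d$ in (2) gives $\mathcal E(d)=e^\top\Gamma\theta_0^\star$. By Lemma 1(4),

$$\gamma_N\gtrsim\frac{\sum_k|d_k|^2}{\|d\|_\infty}.\tag{4}$$

The ratio is at least $\|d\|_\infty\ge1$, which settles the case $\rho<1$.

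If $\rho\ge1$, then $\|\Psi^j\|\asymp(j+1)^{s-1}\rho^j$, so $\|d\|_\infty\lesssim N^{s-1}\rho^N$. The pair $(\Psi,B)$ is controllable. Multiplying its controllability matrix by $\Psi^j$ shows that $\|\Psi^j\|\lesssim\|\Psi^jB\|$. Therefore some coordinate vector $e$ gives
$$\sum_k|d_k|^2\gtrsim\sum_{j=0}^{N-2}\|\Psi^j\|^2.$$
This sum has order $N^{2s-1}$ if $\rho=1$, and order $N^{2s-2}\rho^{2N}$ if $\rho>1$. Substitute into (4). ∎

**Remark 1 (A gain-margin test).** Let $m=1$, let $I-A$ be nonsingular, and let the stage cost penalize a scalar output $y=cx$ through $Q=c^\top c$. If $G_0$ is the static gain from $u$ to $y$, the equation $v_k=0$ reads $u_k=-(G_0/R)\,y_{k+1}$. The references are bounded exactly when this proportional loop is stable.

The growth also affects the unreduced problem, and it persists if the plan is only approximated.

**Corollary 1 (Loss with moderate references).** Under Assumptions 1 and 2, let $\rho>1$ and $x_0=0$, with no upper-level constraints. Suppose every plan from the origin with $\|w\|_\infty\le\delta$ satisfies $G_l\le0$, where $\delta>0$ is independent of $N$. There are $\varepsilon,c>0$ such that, for every $N$, some strongly convex quadratic $F_u$ has these properties:

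- the optimal value of $\mathbf P_1$ is $0$;
- the reference $\Theta=0$ yields the value $\varepsilon$;
- every feasible point of $\mathbf P_1$ satisfies $F_u\ge\varepsilon-c\rho^{-N}|\theta_0|$.

*Proof.* By Lemma 1(4), we can fix $\varepsilon$ so that $\mathcal E(w)\le8\varepsilon$ implies $\|w\|_\infty\le\delta/2$. Scale the impulse plan chosen above to a plan $w^\circ$ with $\mathcal E(w^\circ)=2\varepsilon$. Its only nonzero new input satisfies $|v_0^\circ|\lesssim\rho^{-N}$. Set $F_u=\frac12\mathcal E(w-w^\circ)$. The first two properties follow at once.

For the third, we may assume $F_u\le\varepsilon$. Then $\mathcal E(w)\le8\varepsilon$, so $U$ is interior to the lower-level feasible set and $\nabla_UF_l=0$. By (2),
$$F_u\ge\varepsilon-\langle w^\circ,w\rangle=\varepsilon-(v_0^\circ)^\top\Gamma\theta_0.\qquad∎$$

Ordinary upper-level objectives also excite the unstable modes.

**Proposition 1 (Fixed target).** Under Assumptions 1 and 2, let $P=Q\succ0$ and $F_u=\frac12\sum_k\|w_k-\check w\|_W^2$. Decompose the target as $\check w=Z\bar\theta+W^{-1}S^\top\eta$. If the unconstrained minimizer of $F_u$ is feasible, then $\mathbf P_2$ returns
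$$\theta_k=\bar\theta-\Gamma^{-1}B^\top(\Psi^\top)^{N-1-k}A^\top\eta,\tag{5}$$
regardless of $x_0$.

*Proof.* Since $Sw_k=A(x_k-x_{k+1})$, the cost $F_u$ equals, up to a constant, $F_l+(A^\top\eta)^\top x_N$ with $\theta_k\equiv\bar\theta$. Apply (3) to this cost and to $F_l$ alone, and subtract. ∎

## IV. Limits of Weight Design

We now ask whether the weights can be chosen to make $\rho<1$. For a given discrete-time plant, they can.

**Proposition 2.** Under Assumption 1, there are $P=Q\succ0$ and $R\succ0$ that satisfy Assumption 2 and give $\rho<1$. For almost every $Q\succ0$ and $R\succ0$, the matrix $\Gamma$ is nonsingular and $\Psi$ has no eigenvalue on the unit circle.

The proof, in Appendix I, takes $R$ close to zero. The answer changes if the weights must stay fixed while the plant is sampled faster. Let $(A,B)$ be the zero-order-hold discretization, with period $h$, of $\dot x=A_cx+B_cu$.

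**Theorem 2 (Classification under fast sampling).** Let $(A_c,B_c)$ be controllable, with $B_c$ of full column rank. The following are equivalent.

1. There are weights $Q,P,R$, independent of $h$, such that Assumption 2 holds and $\sup_N\gamma_N<\infty$ for each sufficiently small $h$.
2. $\det(-A_c)\ge0$, and $A_c\ne aI$ for every $a>0$.

If these conditions hold, one can take $P=Q\succ0$. If they fail, then for every $Q\succeq0$ and $R\succ0$ there is $\kappa>0$ such that $\rho\ge1+\kappa h$ for all sufficiently small $h$.

*Proof.* Put $\Omega_h=h^{-1}\int_0^he^{tA_c}dt=I+O(h)$. Then $A=I+h\Omega_hA_c$ and $B=h\Omega_hB_c$. For small $h$, Assumption 1 holds and $\ker S=\ker[A_c,B_c]$, so $Z$ can be chosen independently of $h$.

Suppose $A_c$ is nonsingular, as it is whenever condition 2 fails. Take $Z_u=I$ and $Z_x=-A_c^{-1}B_c$. Then $\Gamma=R+O(h)$ and
$$\Psi=I+h(A_c-B_cK_c)+O(h^2),\qquad K_c:=R^{-1}Z_x^\top Q.\tag{6}$$
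Moreover, $A_c-B_cK_c=A_c(I+Z_xK_c)$. The matrix $Z_xK_c$ is a product of two positive semidefinite matrices, so the eigenvalues of $I+Z_xK_c$ are real and at least $1$.

If $\det(-A_c)<0$, the characteristic polynomial of $A_c-B_cK_c$ is negative at zero and therefore has a positive root. If $A_c=aI$ with $a>0$, all its roots are at least $a$. In both cases (6) gives $\rho\ge1+\kappa h$, and Theorem 1 excludes condition 1.

The weights for all remaining plants are constructed in Appendix II. ∎

The inequality $\det(-A_c)<0$ says that the plant has no integrator and an odd number of positive real poles, counted with multiplicity. The linearized inverted pendulum is an example. The scalar-matrix exception is a separate obstruction, since it also occurs in even dimension.

## V. Restoring Bounded References

### A. A Terminal Price

We add a term $\lambda^\top x_N$ to the lower-level cost. If $P\succ0$, this amounts to moving the last state reference by $-P^{-1}\lambda$. Linear terminal costs are familiar from economic MPC [9]. Here we use one to impose the boundary condition of stable inversion [7].

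Fix $\tau\ge1$. Let the columns of $T$ and $T_-$ be bases of the real spectral subspaces of $\Psi$ for eigenvalues of modulus $>\tau$ and $\le\tau$, respectively. Write $\Psi T=T\Psi_+$ and $\Psi T_-=T_-\Psi_-$, and put $\sigma_N=1+\sum_{j<N}\|\Psi_-^j\|$.

**Lemma 2.** Under Assumptions 1 and 2, the following hold.

1. If (3) holds and $T^\top p_1=0$, then $\|\Theta\|_\infty\lesssim\sigma_N(|\lambda|+\|g\|_\infty)$.
2. Let $\mu=0$ and $\lambda=\Psi_PT\phi$. For each plan, exactly one $\phi$ gives $T^\top p_1=0$, and it satisfies $|\phi|\lesssim\|w\|_\infty$.

*Proof.* 1) For $1\le k\le N-2$,
$$T^\top p_{k+1}=\Psi_+^{-\top}(T^\top p_k-T^\top L^\top g_k).\tag{7}$$
This recursion is stable and starts at zero. Hence $|T^\top p_k|\lesssim\|g\|_\infty$ for $1\le k\le N-1$. The backward recursion for $T_-^\top p_k$ has matrix $\Psi_-^\top$, so $|T_-^\top p_k|\lesssim\sigma_N(|\lambda|+\|g\|_\infty)$. Since $[T,T_-]$ is nonsingular, (3) gives the claim.

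2) By (7), the condition $T^\top p_1=0$ is equivalent to prescribing a value of $T^\top p_{N-1}$, of norm $\lesssim\|w\|_\infty$. On the other hand,
$$T^\top p_{N-1}=(\Psi_PT)^\top(\Psi_PT)\phi+T^\top L_{N-1}^\top g_{N-1}.$$
The matrix $\Psi T$ is injective, and so is $\Psi_PT$ by Lemma 1(3). Solve for $\phi$. ∎

Take $\tau=1$. Let $\nu\le n$ be the number of eigenvalues of $\Psi$ outside the closed unit disc, so that $\phi\in\mathbb R^\nu$. The repaired reduction is

$$\mathbf P_2^+:\quad\min_{U,\Theta,\phi}F_u\quad\text{s.t. }G_u\le0,\quad G_l\le0,\quad T^\top p_1=0,\quad\text{(3) with }\mu=0,\ \lambda=\Psi_PT\phi.$$

All its equality constraints are linear, so it is convex whenever $\mathbf P_3$ is.

**Theorem 3 (Exact reduction with bounded references).** Under Assumptions 1 and 2, suppose $\Psi$ has no eigenvalue on the unit circle. Every feasible $U$ of $\mathbf P_3$ extends uniquely to a feasible point $(U,\Theta,\phi)$ of $\mathbf P_2^+$. The lower level with the price $\lambda=\Psi_PT\phi$ returns $U$, and
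$$\|\Theta\|_\infty+|\phi|\lesssim\|w\|_\infty.$$

*Proof.* Since $\Psi_-$ is Schur, $\sigma_N\lesssim1$. Lemma 2 gives existence, uniqueness and the bound. A feasible stationary point of a strongly convex cost is its unique constrained minimizer. ∎

**Remark 2 (Terminal equality constraints).** If $G_l$ contains $x_N=x_f$, the price is constant on the feasible set. The references of Theorem 3 then work with the unmodified controller. In this case $\mathbf P_2$ can require exponentially larger references than $\mathbf P_1$.

To see this, let $\rho>1$, $x_0=0$ and $F_u=\frac12\mathcal E$. For a unit vector $\lambda$, let $w$ minimize $\frac12\mathcal E+\lambda^\top x_N$, and take its endpoint as $x_f$, with no other constraint. The identity $\mathcal E(w)=-\lambda^\top x_N$ and Lemma 1(4) give $\|w\|_\infty\lesssim1$. The reference $\Theta=0$ solves $\mathbf P_1$. By (3), however, $\mathbf P_2$ returns $\Gamma\theta_0=-(\Psi_P\Psi^{N-2}B)^\top\lambda$. By Lemma 1(3) and controllability, this has norm $\gtrsim\rho^N$ for a suitable $\lambda$.

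### B. Optimality of the Repair

Consider adding any term $(E\phi)^\top U$ to $F_l$. The matrix $E\in\mathbb R^{Nm\times r}$ may depend on $N$, and $\phi\in\mathbb R^r$ may be arbitrarily large. The best achievable amplitude is

$$\gamma_{N,r}:=\inf_E\ \sup_{\|w\|_\infty\le1}\ \min\{\|\Theta\|_\infty:\ \nabla_UF_l+E\phi=0\text{ for some }\phi\}.$$

Order the eigenvalues of $\Psi$ so that $|\zeta_1|\ge\dots\ge|\zeta_n|$, and put $\zeta_j=0$ for $j>n$.

**Theorem 4 (Value of additional parameters).** Under Assumptions 1 and 2, the following hold for each fixed $r\ge0$.

1. $\lim_{N\to\infty}\gamma_{N,r}^{1/N}=\max\{1,|\zeta_{r+1}|\}$.
2. If $\Psi$ has an eigenvalue on the unit circle, then $\gamma_{N,r}\gtrsim N/(r+1)$ for all sufficiently large $N$.

Consequently, $\sup_N\gamma_{N,r}<\infty$ if and only if $\Psi$ has no eigenvalue on the unit circle and $r\ge\nu$.

*Proof.* Put $\tau=\max\{1,|\zeta_{r+1}|\}$. For this $\tau$, the matrix $T$ has at most $r$ columns. Lemma 2 gives $\gamma_{N,r}\lesssim\sigma_N$, so the upper limit in part 1 is at most $\tau$.

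For the lower bounds, fix $E$. If a plan $d$ from the origin satisfies $E^\top D=0$, then (2) shows that every $\Theta$ in the above minimum obeys
$$\langle d,w\rangle=\sum_k(v_k^d)^\top\Gamma_k\theta_k.\tag{8}$$

*Exponential bound.* Suppose $\tau>1$. Let $\mathcal X$ be the real spectral subspace of $\Psi$ for moduli $\ge\tau$. Its dimension is at least $r+1$. For $\xi\in\mathcal X$, let $d$ reach $x_n=\xi$ with the minimum-norm input and use $v_k=0$ afterwards. This plan is linear in $\xi$, so some unit vector $\xi$ gives $E^\top D=0$.

Taking $w=d$ in (8) yields $\|d\|_\infty^2\lesssim\mathcal E(d)\lesssim\|\Theta\|_\infty$. Hence
$$\gamma_{N,r}\gtrsim\min_{\xi\in\mathcal X,\ |\xi|=1}|\Psi^{N-1-n}\xi|=\big\|(\Psi|_{\mathcal X})^{-(N-1-n)}\big\|^{-1}.$$
The $N$th root of the right-hand side tends to $\tau$.

*Bound from loops.* Let $d^\circ$ be a nonzero plan that leaves the origin, returns there at time $\ell$, and then stays there. Assume $(r+1)\ell\le N-1$. Its shifts $d^{(i)}$ by $i\ell$ steps, for $0\le i\le r$, have disjoint supports. Some nonzero combination $d=\sum_ia_id^{(i)}$ satisfies $E^\top D=0$. Apply (8) with $w=\sum_i\operatorname{sign}(a_i)d^{(i)}$ and divide by $\sum_i|a_i|$. This gives
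$$\gamma_{N,r}\gtrsim\frac{\mathcal E(d^\circ)}{\|d^\circ\|_\infty\sum_k|v_k^{d^\circ}|}.\tag{9}$$
By controllability, a nonzero loop of length $n+1$ exists. It gives $\gamma_{N,r}\gtrsim1$ for large $N$, which completes part 1.

For part 2, choose a real $\xi$ with $|\Psi^j\xi|\asymp1$ for all $j\ge0$, and put $\ell=\lfloor(N-1)/(r+1)\rfloor$. Steer to $\xi$ in $n$ steps, use $v_k=0$ for $\ell-2n$ steps, and return to the origin in $n$ steps. The denominator of (9) stays bounded, while the numerator is $\gtrsim\ell-2n$.

The final statement follows from parts 1 and 2 and Theorem 3. ∎

### C. Keeping the Controller Unchanged

If the lower-level cost cannot be modified, a few final inputs can take over the role of the price. They may saturate, so the argument uses the multipliers that $\mathbf P_2$ sets to zero.

**Theorem 5.** Under Assumptions 1 and 2, let the lower-level constraints be $u_k\in\mathcal U$ for a fixed nonempty compact polytope $\mathcal U$. Suppose that $\Psi$ has no eigenvalue on the unit circle and that $(K,\Psi)$ is detectable. Let $N\ge\nu+2$. For every plan $w$ with inputs in $\mathcal U$, there is a reference with $\|\Theta\|_\infty\lesssim1+\|w\|_\infty$ for which $\mathbf P_L$ reproduces the first $N-\nu-1$ inputs of $w$ exactly.

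*Proof.* If $\nu=0$, apply Theorem 1. Otherwise take $\tau=1$ and $\lambda=0$. Replace the inputs $u_{N-1-j}$, for $1\le j\le\nu$, by the blocks of a vector $\tilde U\in\mathcal U^\nu$. Allow multipliers only at these stages, and stack them in $\mu$. The modified plan satisfies $\|\tilde w\|_\infty\lesssim1+\|w\|_\infty$, because only its last $\nu+1$ stages change.

Expanding $p_1$ and multiplying by $(\Psi_+^\top)^{2-N}$ turns the condition $T^\top p_1=0$ into $f(\tilde U)=\mathcal O^\top\mu$, where
$$f(\tilde U)=\sum_{k=1}^{N-1}(\Psi_+^\top)^{k-N+1}T^\top L_k^\top W_k\tilde w_k,\qquad\mathcal O=[KT\Psi_+^{-1};\dots;KT\Psi_+^{-\nu}].$$
The map $f$ is affine, and $|f(\tilde U)|\lesssim1+\|w\|_\infty$ on $\mathcal U^\nu$. By detectability, $(KT,\Psi_+)$ is observable, so $\mathcal O$ has full column rank.

Let $\pi$ be the Euclidean projection onto $\mathcal U^\nu$. For $a\in\mathbb R^\nu$, set $\tilde U=\pi(\mathcal Oa)$ and $\mu=\mathcal Oa-\tilde U$. Then $\mu$ lies in the normal cone of $\mathcal U^\nu$ at $\tilde U$, and the condition becomes
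$$a=(\mathcal O^\top\mathcal O)^{-1}\big(f(\pi(\mathcal Oa))+\mathcal O^\top\pi(\mathcal Oa)\big).$$
The right-hand side is continuous and has norm $\lesssim1+\|w\|_\infty$. Brouwer's theorem gives a solution with the same bound.

Define $\Theta$ by (3). Then $\tilde w$ satisfies the optimality conditions of $\mathbf P_L$, and Lemma 2(1) bounds $\Theta$. ∎

The detectability condition is automatic if $A$ has no eigenvalue outside the closed unit disc, because $\Psi x=\zeta x$ and $Kx=0$ imply $Ax=\zeta x$. The modified final stages need not satisfy the upper-level constraints.

## VI. Examples

All values below come from closed-form expressions, with $P=Q$.

*1) Integrator chains.* For a sampled chain of integrators with diagonal $Q\succ0$, the condition $v_k=0$ says that the next position is zero. The nonzero eigenvalues of $\Psi$ are therefore the sampling zeros of [6], for every sampling period.

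- For the double integrator used in [1], the zero is $-1$. Thus $\gamma_N\asymp N$, and no fixed number of additional parameters gives bounded references.
- For the triple integrator, the zeros are $-2\pm\sqrt3$. Thus $\gamma_N\asymp(2+\sqrt3)^N$, and this factor is about $1.4\times10^{17}$ at $N=30$. One terminal parameter removes the growth.

*2) A pure delay.* Let $y_{k+2}=u_k$, with output weight $1$ and $R=0.1$. The loop in Remark 1 is $u_k=-10u_{k-1}$. Hence $\gamma_N\asymp10^N$, although the plant is stable.

*3) An unstable scalar plant.* Let $A=1.1$, $B=0.1$, $Q=R=1$ and $Z=[1;-1]$, with target $\check w=[1;0]$ and no constraints. Then $\Gamma=-0.9$, $\Psi=11/9$, $\bar\theta=1/2$ and $\eta=-5$. Formula (5) gives
$$\theta_k=\tfrac12-\tfrac12(11/9)^{N-k}.$$
At $N=100$, the reduction $\mathbf P_2$ commands $\theta_0\approx-2.6\times10^8$ from every initial state. With the terminal price $\lambda=-5.5$, the constant reference $\theta_k=1/2$ produces the same plan.

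## VII. Conclusions

Nonsingularity guarantees that references reproducing a plan exist, while the spectrum of $\Psi$ determines their size. Under fast sampling, fixed weights can keep them bounded except for plants with $\det(-A_c)<0$ or $A_c=aI$, $a>0$. For almost all weights, at most $n$ terminal parameters give a bounded exact reduction, and the least sufficient number is the number of unstable eigenvalues of $\Psi$.

Our lower bounds concern whole plans and time-invariant block-diagonal stage weights. Theorem 5 shows that reproducing only an initial part of a plan can be much cheaper. Time-varying weights, cross weights, and bounds uniform in the sampling period are not treated here.

## Appendix I. Proof of Proposition 2

We use the standard construction of a sliding surface [10].

**Lemma 3.** Under Assumption 1, there is $C$ with $CB=I$ such that the restriction of $(I-BC)A$ to $\ker C$ is Schur. The same holds with "Hurwitz" in place of "Schur".

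*Proof.* If $m=n$, take $C=B^{-1}$. Otherwise choose coordinates with $B=[0;I]$ and put $C=[H,I]$. The restriction is similar to $A_{11}-A_{12}H$. The pair $(A_{11},A_{12})$ is controllable, so pole placement applies. ∎

Take $C$ from the Schur version. Since $(I-BC)A$ maps into $\ker C$, it is Schur on the whole space. A steady state with $Cx=0$ satisfies $x=(I-BC)Ax$, so it is zero. Hence $CZ_x$ is nonsingular.

At $(Q,R)=(C^\top C,0)$, the defining formulas give $\Gamma=CZ_x$ and $\Psi=(I-BC)A$. By continuity, the weights $Q=C^\top C+\epsilon I$ and $R=\epsilon I$ work for small $\epsilon>0$.

Thus $\det\Gamma$ and $\det(I-\Psi\otimes\Psi)$ are rational functions of $(Q,R)$ that do not vanish identically. Their zero sets have measure zero. The second vanishes whenever $\Psi$ has an eigenvalue on the unit circle. ∎

## Appendix II. Construction of the Weights in Theorem 2

We first record how to obtain weights from a gain, using a device from inverse optimal control [11]. If $CZ_x$ is symmetric positive definite, then
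$$Q=C^\top(CZ_x)^{-1}C+I-Z_xZ_x^\dagger\tag{10}$$
is positive definite and satisfies $Z_x^\top Q=C$. Also, if a real matrix $M=V\Delta V^{-1}$ has distinct positive eigenvalues, then $R=(VV^\top)^{-1}$ makes $RM$ symmetric positive definite.

We always take $P=Q$. By Theorem 1, it suffices to make $\Gamma$ nonsingular and $\Psi$ Schur for small $h$.

### A. Nonsingular $A_c$

If $A_c=aI$ with $a<0$, any positive definite weights work, by (6) and the eigenvalue bound that follows it. Assume now that $A_c$ is not scalar and $\det(-A_c)>0$.

We will find $K_c$ such that $A_c-B_cK_c$ is Hurwitz and $K_cZ_x$ has distinct positive eigenvalues. We can then choose $R$ as above for $M=K_cZ_x$, and apply (10) with $C=RK_c$. By (6), these weights work.

*Step 1: A cyclic vector.* Some nonzero $b=B_cy$ is not an eigenvector of $A_c$. Otherwise $A_c$ would be scalar on $\operatorname{im}B_c$, and controllability would make it scalar everywhere. Thus $\xi_0=Z_xy$ and $\xi_1=A_c\xi_0=-b$ are independent.

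As in Hautus's proof of Heymann's lemma [12], extend them to a basis by $\xi_{k+1}=A_c\xi_k+B_c\omega_k$, with $\omega_0=0$. This is possible: if no $\omega_k$ gave an independent vector, the current span would contain $\operatorname{im}B_c$ and be invariant under $A_c$, so it would be $\mathbb R^n$.

Define $K_0\xi_k=-\omega_k$ for $k\le n-2$, and $K_0\xi_{n-1}=0$. Then $K_0Z_xy=0$, and $\xi_0$ is cyclic for $A_c-B_cK_0$.

*Step 2: Positive eigenvalues.* Consider the linear space of gains $K_0$ with $K_0Z_xy\in\operatorname{span}\{y\}$. By Step 1, cyclicity of $\xi_0$ is the nonvanishing of a nonzero polynomial on this space, so it holds on a dense subset. Since $Z_x$ is injective, the gains for which $K_0Z_x$ has distinct positive eigenvalues form a nonempty open subset. Choose $K_0$ in both subsets.

Denote these eigenvalues by $\alpha_1,\dots,\alpha_m$, with $\alpha_1$ belonging to $y$. The matrix $A_0=A_c-B_cK_0=A_c(I+Z_xK_0)$ is nonsingular, and $A_0\xi_0=-(1+\alpha_1)b$. Therefore $b$ is also cyclic for $A_0$.

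*Step 3: Pole placement.* For $t>0$, choose $k$ so that all eigenvalues of $A_0-bk^\top$ equal $-t$. Put $K_c=K_0+yk^\top$. The matrices $K_cZ_x$ and $K_0Z_x$ preserve $\operatorname{span}\{y\}$ and induce the same map on the quotient. Hence $K_cZ_x$ has eigenvalues $\alpha_1',\alpha_2,\dots,\alpha_m$, where
$$(1+\alpha_1')\prod_{i\ge2}(1+\alpha_i)=\det(I+K_cZ_x)=\frac{t^n}{\det(-A_c)}.$$
For large $t$, the number $\alpha_1'$ is positive and exceeds all the other eigenvalues. This gives the required $K_c$.

### B. Singular $A_c$

Let $l=\dim\ker A_c\ge1$. By controllability, the subspace $\{u:B_cu\in\operatorname{im}A_c\}$ has dimension $m-l$. Choose input coordinates $u=[u^{(1)};u^{(2)}]$ in which this subspace is $\{u^{(1)}=0\}$, and write $B_c=[B_1,B_2]$.

If $A_c\ne0$, the subspace $\{u:B_cu\in\ker A_c\}$ is also proper. Taking the first basis vector outside both subspaces ensures $\operatorname{im}B_1\not\subseteq\ker A_c$. We can choose
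$$Z_x=[Z_1,Z_2],\qquad Z_u=\operatorname{blkdiag}(0_{l\times l},I_{m-l}),\qquad A_cZ_1=0,\qquad A_cZ_2=-B_2.$$
Blocks of size zero are omitted when $l=m$.

*Step 1: A partial feedback.* We find $K_2$ such that $K_2Z_1=0$, the matrix $K_2Z_2$ has distinct positive eigenvalues, and $(A_1,B_1)$ is controllable for $A_1:=A_c-B_2K_2$.

Gains with $K_2Z_1=0$ are feedbacks on the quotient $\mathbb R^n/\ker A_c$. If this quotient is nonzero, the induced plant is controllable and the induced $B_1$ is nonzero. Heymann's lemma [12] states that a controllable pair can be made controllable, by state feedback, from any prescribed nonzero vector in the range of its input matrix. Apply it to a vector in the range of the induced $B_1$. Feedback through $B_1$ does not affect controllability from $B_1$, so some $K_2$ makes the induced pair $(A_1,B_1)$ controllable.

This property holds on a dense set of gains. The eigenvalue condition on $K_2Z_2$ defines a nonempty open set, since $Z_x$ is injective. We may therefore impose both.

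It remains to check controllability on the full space. A left eigenvector of $A_1$ with nonzero eigenvalue annihilates $\ker A_c\subseteq\ker A_1$. It descends to the quotient and so cannot annihilate $B_1$. For the eigenvalue zero, note that $A_1=A_c(I+Z_2K_2)$ has the same range as $A_c$, and $\operatorname{im}A_c+\operatorname{im}B_1=\mathbb R^n$. The Hautus test now applies.

*Step 2: The weights.* Lemma 3 gives $C_1$ with $C_1B_1=I$ such that $(I-B_1C_1)A_1$ is Hurwitz on $\ker C_1$. Since $A_1Z_1=0$, the matrix $C_1Z_1$ is nonsingular. Replace $Z_2$ by $Z_2-Z_1(C_1Z_1)^{-1}C_1Z_2$. This preserves $A_cZ_2$ and $K_2Z_2$ and makes $C_1Z_2=0$.

Choose $R_2\succ0$ with $R_2K_2Z_2$ symmetric positive definite, and put
$$R=\operatorname{blkdiag}(I_l,R_2),\qquad C=[(C_1Z_1)^\top C_1;\ R_2K_2].$$
Then $CZ_x$ is block diagonal and positive definite. Define $Q$ by (10).

*Step 3: The sampled zero dynamics.* Write $x^+=Ax+Bu$. The equation $Z^\top W[x^+;u]=0$ is equivalent to
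$$C_1x^+=0,\qquad u^{(2)}=-K_2x^+.$$
Substituting the second equation into the dynamics gives
$$x^+=x+h\tilde\Omega_h(A_1x+B_1u^{(1)}),\qquad\tilde\Omega_h=(I+h\Omega_hB_2K_2)^{-1}\Omega_h=I+O(h).$$
Since $C_1\tilde\Omega_hB_1=I+O(h)$, the first equation determines $u^{(1)}$ uniquely for small $h$. Thus $\Gamma$ is nonsingular.

The matrix $\Psi$ maps into $\ker C_1$. On that subspace it equals
$$I+h(I-B_1C_1)A_1+O(h^2),$$
which is Schur for small $h$. All its other eigenvalues are zero. This completes the proof of Theorem 2. ∎
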